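# Point Decisions and Treatment Choice for Interval-Identified Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies point decisions about a function of $d$ covariates that is known only to lie between two regression functions of Hölder smoothness $s$. Outcomes are bounded, and the covariate density is bounded away from zero and infinity. As in Song (2014), regret is the excess of a decision's maximal risk over that of an oracle who knows the bounds. The paper finds the minimax regret up to constants, uniformly over interval lengths from zero to a fixed positive value, for possibly asymmetric power losses and for binary treatment choice. At a fixed positive length, the rate is $n^{-s/(s+d)}$ for every power above one and $n^{-s/d}$ for power one. For treatment choice it is $n^{-s/d}+(\log n/n)^{2s/(2s+d)}$, with no margin condition. In all three cases, plugging in rate-optimal estimators of the bounds loses a power of $n$. The optimal decisions use the smoothness class but not the interval length. For squared loss and a fixed positive length, adaptation to unknown smoothness is possible across all $s<d/2$, and impossible between any two values above $d/2$.

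*Key words and phrases:* Interval Identification, Minimax Regret, Nonparametric Regression, Individualized Treatment Rules, Adaptation.

*JEL classifications:* C13, C14, C44.

## 1 Introduction

Forecasts and treatments are usually chosen for individuals, on the basis of their characteristics. When outcomes are missing or treatments are self-selected, the relevant conditional mean is often only bounded. The decision-maker must then choose one action for each value of the covariates, using bounds that have to be estimated nonparametrically.

Song (2014) proposed a way to rank such choices. He compares the largest risk over the identified interval with the smallest value that this quantity could take if the interval were known. For bounds that are estimable at the rate $\sqrt n$, and an interval that shrinks at that rate, his analysis recommends the mid-point of efficient bound estimators. His assumptions exclude conditioning nonparametrically on continuous covariates, and he names binary decisions and asymmetric losses as open directions. The broader question is whether estimating the bounds as accurately as possible is the right way to decide.

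This paper shows that with continuous covariates it is not, and finds the best attainable regret. Suppose that the bounds are regression functions of bounded outcomes, with Hölder smoothness $s$ in $d$ covariates whose density is bounded away from zero and infinity. The minimax regret has the following orders.

| Loss | Point identification | Fixed positive length |
|---|---|---|
| Power $\alpha>1$ | $n^{-\alpha s/(2s+d)}$ | $n^{-s/(s+d)}$ |
| Power $\alpha=1$ | $n^{-s/(2s+d)}$ | $n^{-s/d}$ |
| Treatment choice | $n^{-s/(2s+d)}$ | $n^{-s/d}+(\log n/n)^{2s/(2s+d)}$ |

All three losses may be asymmetric. Theorems 1 and 2 also give the whole transition between the two columns, and one decision attains it without knowing the length.

At a fixed positive length, plugging in estimators that attain the optimal rate of Stone (1982) gives regret of order at least $n^{-s/(2s+d)}$ (Theorem 3). Every entry in the last column is smaller by a power of $n$. The rate $n^{-s/d}$ is the one at which a smooth function can be recovered from $n$ values observed *without noise* (Novak (1988)). When $s\geq d/2$, the rate for treatment choice is, apart from a logarithm, the square of the rate under point identification. For squared loss, Theorem 4 determines up to logarithms which combinations of rates a single decision can attain when $s$ is unknown.

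There is a substantial literature on decisions under partial identification. Manski (2007) derived the oracle treatment rule, and Dominitz and Manski (2017) studied mid-point prediction with missing data. Stoye (2012) and Yata (2021) solved Gaussian minimax regret problems, in which sampling noise can serve as a randomization device. Montiel Olea, Qiu and Stoye (2026) justify such solutions asymptotically. These three papers do not subtract the oracle's risk at each distribution. Kido (2023) does, and he applies Song's criterion to treatment choice when the bounds are estimable at the rate $\sqrt n$.

Christensen, Moon and Schorfheide (2022) maximize over the identified set before averaging over samples. That is a different criterion, to which the present results do not apply. Pu and Zhang (2021) and D'Adamo (2021) allow continuous covariates, but their benchmark is a deterministic policy. The benchmark here is the oracle who may assign treatment fractionally.

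The closest technical work is that of Low (1995) and Derumigny and Schmidt-Hieber (2023) on the trade-off between bias and variance. Lemma A6 uses their change-of-expectation argument. For squared loss at one point in Gaussian white noise, the exponent $s/(s+d)$ could be read off from Low's results. The other two rows of the table require more: an estimator with very small bias that *never* leaves a prescribed window.

Its construction adapts the Bernoulli factories of Keane and O'Brien (1994), Nacu and Peres (2005) and Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts (2011) to coins whose probabilities drift. The treatment rule also uses a race between coins, as in Dughmi, Hartline, Kleinberg and Niazadeh (2017). The logarithm in the lower bound comes from a constrained risk argument in the manner of Brown and Low (1996). Theorem 4 combines the mixtures of Ingster and Suslina (2003) with a selection rule in the spirit of Lepski (1990). Testing rates limit adaptation there much as they do for confidence sets (Robins and van der Vaart (2006)).

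## 2 Boundary Functions, Loss, and Regret

The data are $n$ i.i.d. copies of $(X,Y_L,Y_U)\in[0,1]^d\times[-1,1]^2$ with distribution $P$. The object of interest $\theta_0(x)$ is known only to satisfy
$$\theta_L(x)\equiv \mathbf E[Y_L|X=x]\ \le\ \theta_0(x)\ \le\ \mathbf E[Y_U|X=x]\equiv\theta_U(x).$$
The interval length is $\Delta(x)\equiv\theta_U(x)-\theta_L(x)$.

For $s,M>0$, let $\mathcal H(s,M)$ be the following Hölder class. A function $f$ belongs to it if, for each $x\in[0,1]^d$, some polynomial $\pi_x$ of degree less than $s$ satisfies $|f(y)-\pi_x(y)|\le M\|y-x\|_\infty^s$ for all $y\in[0,1]^d$. Fix $0<\underline p\le 1\le\bar p<\infty$.

**Assumption 1:** (i) $X$ has a density with values in $[\underline p,\bar p]$. (ii) $\theta_L,\theta_U\in\mathcal H(s,M)$ and $\theta_L\le\theta_U$.

Let $\mathcal P_s$ be the set of distributions satisfying Assumption 1. Let $\mathcal P_s(\Delta)$ be the subset on which the length equals the constant $\Delta$. The density need not be known or smooth.

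Write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, and let $\kappa>0$. The *power loss* from action $a$ when $\theta_0(x)=t$ is
$$L(a,t)=(t-a)_+^\alpha+\kappa(a-t)_+^\alpha,\qquad a\in\mathbf R,\quad \alpha\ge1. \tag{1}$$
Song's loss is the case $\kappa=1$. The *treatment loss* is
$$L(a,t)=(1-a)t_++\kappa\, a\,t_-,\qquad a\in[0,1], \tag{2}$$
where $t$ is a treatment effect and $a$ is the probability of treatment. This is welfare regret when $\kappa=1$, and otherwise its asymmetric version (Tetenov (2012)).

A decision $\hat a(x)$ is a measurable function of $x$, the data and independent random numbers. Averaging over the random numbers never raises the risk, because both losses are convex in $a$. The *regret* at $x$ and the *integrated regret* are
$$r_x(\hat a,P)\equiv\sup_{t\in[\theta_L(x),\theta_U(x)]}\mathbf E\,L(\hat a(x),t)\ -\ \inf_a\sup_{t\in[\theta_L(x),\theta_U(x)]}L(a,t),$$
$$R(\hat a,P)\equiv\int r_x(\hat a,P)\,dP_X(x).$$
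The first is Song's regret for the scalar $\theta_0(x)$. The second is his regret for the loss averaged over $X$, when $\theta_0$ may be any measurable function between the bounds.

The *oracle decision* $a^*(x)$ attains the infimum. Under (1),
$$a^*=(1-\lambda)\theta_L+\lambda\theta_U,\qquad \lambda\equiv1/(1+\kappa^{1/\alpha}).$$
Under (2), put $u\equiv(\theta_U)_+$ and $l\equiv\kappa(\theta_L)_-$, so that $u+l\ge\min\{1,\kappa\}\Delta$. The maximal risk is $\max\{u(1-\mathbf E\hat a),\,l\,\mathbf E\hat a\}$. Hence, when $u+l>0$,
$$a^*=\frac{u}{u+l},\qquad r_x=\max\{u(a^*-\mathbf E\hat a),\ l(\mathbf E\hat a-a^*)\}. \tag{3}$$

Throughout, $\gamma\equiv s/d$, and $\varepsilon_n\equiv n^{-\gamma/(2\gamma+1)}$ is the optimal rate for estimating the bounds.

## 3 Minimax Regret Decisions

### 3.1 Overview and Examples

Under squared loss ($\alpha=2$, $\kappa=1$), direct calculation gives
$$r_x(\hat a,P)=\mathbf E(\hat a(x)-a^*(x))^2+\Delta(x)\,|\mathbf E\hat a(x)-a^*(x)|. \tag{4}$$
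Bias thus enters linearly as soon as the interval has positive length.

The rates can be explained informally as follows. A local average with standard deviation $v$ uses about $v^{-2}$ neighboring observations, so its bias is of order $(nv^2)^{-\gamma}$. With $\Delta$ fixed, (4) calls for balancing $v^2$ against this bias rather than its square. The result is $n^{-\gamma/(1+\gamma)}$.

When $\alpha=1$, the loss at either end point is linear in $a$ throughout the identified interval. Noise is then costless as long as the decision stays inside the interval. This suggests taking $v$ of the order of $\Delta$, for a regret of $(n\Delta^2)^{-\gamma}$. Such a noisy average will sometimes leave the interval, however, and truncating it creates a bias that does not vanish. Lemma A3 removes that bias while keeping the decision inside.

In treatment choice, (3) depends only on $\mathbf E\hat a$, so the same idea applies when zero is well inside the interval. When $\theta_L$ is close to zero, the weight $l$ on excessive treatment is small, and it pays to err deliberately toward treatment. Treating everyone costs only $l^2/(u+l)$. This is the source of the squared rate.

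**Example 1 (Missing Outcomes):** An outcome $Y\in[-1,1]$ is observed when $W=1$ and is missing when $W=0$. For $\theta_0(x)=\mathbf E[Y|X=x]$, take $Y_L=WY-(1-W)$ and $Y_U=WY+(1-W)$. Then $\Delta(x)=2P\{W=0|X=x\}$.

**Example 2 (Conditional Treatment Effects):** Let $Y\in[0,1]$ be an outcome and $A\in\{0,1\}$ a self-selected treatment. The bounds of Manski (1990) on the conditional average effect correspond to $Y_L=(2A-1)Y-A$ and $Y_U=Y_L+1$. Song considers this example with discrete $X$.

**Example 3 (Experiments with Attrition):** Suppose instead that $A$ is assigned by a fair coin and $Y$ is observed only when $W=1$. Bounds on half the conditional average effect correspond to $Y_L=(2A-1)WY-(1-A)(1-W)$ and $Y_U=Y_L+1-W$.

### 3.2 Minimax Regret Rates

For $\Delta\ge0$, put $D\equiv\max\{\Delta,\varepsilon_n\}$ and
$$\psi_n(\Delta)\equiv\begin{cases}
D^{\alpha-\frac{2\gamma+1}{\gamma+1}}\;n^{-\frac{\gamma}{\gamma+1}} & \text{under (1) with }\alpha>1,\\[4pt]
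(nD^2)^{-\gamma} & \text{under (1) with }\alpha=1,\\[4pt]
(nD^2)^{-\gamma}+\dfrac1D\left(\dfrac{\log(eD/\varepsilon_n)}{n}\right)^{\frac{2\gamma}{2\gamma+1}} & \text{under (2).}
\end{cases}$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(s,d,M,\underline p,\bar p)$ and the loss. Their values may change from line to line.

**Theorem 1:** *Let the loss be (1) or (2). For every $n\ge1$, $\Delta\in[0,1/2]$, $x\in[0,1]^d$ and every decision $\hat a$,*
$$\sup_{P\in\mathcal P_s(\Delta)}r_x(\hat a,P)\ge c\,\psi_n(\Delta)\qquad\text{and}\qquad\sup_{P\in\mathcal P_s(\Delta)}R(\hat a,P)\ge c\,\psi_n(\Delta).$$

The bound applies even to decisions that use the value of $\Delta$. The next theorem attains it without that knowledge.

**Theorem 2:** *Let the loss be (1) or (2). For every $n\ge1$ there is a decision $\hat a$, depending only on $(n,s,d,M,\underline p)$ and the loss, such that*
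$$r_x(\hat a,P)\le C\,\psi_n(\Delta(x))\qquad\text{for all }P\in\mathcal P_s\text{ and }x\in[0,1]^d.$$

Thus both the pointwise and the integrated minimax regret over $\mathcal P_s(\Delta)$ have exact order $\psi_n(\Delta)$, uniformly in $n$ and $\Delta\in[0,1/2]$. The third theorem shows that small regret is incompatible with estimating the oracle decision accurately.

**Theorem 3:** *Let the loss be (1) or (2), fix $\Delta\in(0,1/2]$, and let $v\ge\varepsilon_n$. If*
$$\sup_{P\in\mathcal P_s(\Delta)}\mathbf E\int(\hat a-a^*)^2dP_X\le v^2,$$
*then $\sup_{P\in\mathcal P_s(\Delta)}R(\hat a,P)\ge c\,(nv^2)^{-\gamma}$, where $c$ may also depend on $\Delta$.*

**Remarks 1:** Suppose that the bound estimators have integrated mean squared error $O(\varepsilon_n^2)$, uniformly over $\mathcal P_s(\Delta)$. Substitute them into the formula for $a^*$, reading $0/0$ as $1/2$. For fixed $\Delta>0$, the error of this decision is at most a constant times the sum of the two estimation errors. By Theorem 3, its maximal regret is at least $c\varepsilon_n$. This exceeds $\psi_n(\Delta)$ by a power of $n$ for every loss considered.

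**2:** Fix $\Delta\in(0,1/2]$. Under (1) with $\alpha=1$, and under (2) with $s<d/2$, the optimal rate is $n^{-\gamma}$. Theorem 3 then implies that no rate-optimal decision is even uniformly consistent for $a^*$ in integrated mean square.

**3:** Under (1), intervals of length $O(\varepsilon_n)$ are hardest in order of magnitude exactly when $\alpha\le(2s+d)/(s+d)$. As $s\to\infty$, this threshold tends to $2$, the power above which Song's normalized regret is infinite. For every finite $s$, squared loss lies above the threshold. An analysis confined to near identification would therefore miss its worst case.

**4:** Under point identification, rates faster than $\varepsilon_n$ for binary decisions are usually obtained from a margin condition (Audibert and Tsybakov (2007)). Theorem 2 places no restriction on how often $\theta_L(X)$, $\theta_U(X)$ or their sum is near zero. A length bounded away from zero suffices.

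**Example 1 (Cont'd):** All lower bounds in this paper are proved within Example 1, with binary $Y$ and uniform $X$. Take one covariate, Lipschitz bounds and a fixed nonresponse probability in $(0,1/4]$. Under squared loss, the mid-point of rate-optimal bound estimators has maximal regret at least of order $n^{-1/3}$, while the minimax regret is of order $n^{-1/2}$. Under absolute loss, the comparison is between $n^{-1/3}$ and $n^{-1}$.

## 4 Unknown Smoothness

This section considers squared loss and a fixed $\Delta\in(0,1/2]$. Let $P^\circ$ be the distribution in Example 1 under which $X$ is uniform, $Y$ is a fair sign, $P\{W=0\}=\Delta/2$, and the three are independent. Its bounds are constant, so it belongs to $\mathcal P_s(\Delta)$ for every $s$.

What a decision can achieve across smoothness classes is governed by one number, its regret at $P^\circ$.

**Theorem 4:** *Let the loss be (1) with $\alpha=2$ and $\kappa=1$, let $n\ge2$, and fix $\Delta\in(0,1/2]$.*

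(i) *For any decision $\hat a$, put $J=\max\{1,nR(\hat a,P^\circ)\}$. Then for every $s>0$,*
$$\sup_{P\in\mathcal P_s(\Delta)}R(\hat a,P)\ge c\left[\frac Jn+n^{-\frac{\gamma}{1+\gamma}}+\min\left\{J^{-\gamma},\ n^{-\frac{2\gamma}{4\gamma+1}}\right\}\right].$$

(ii) *For any $J\ge1$ and $\bar s>0$, there is a decision $\hat a$, depending only on $(n,J,\bar s,d,\underline p)$, such that for every $s\le\bar s$,*
$$\sup_{P\in\mathcal P_s}R(\hat a,P)\le C\left[\frac Jn+n^{-\frac{\gamma}{1+\gamma}}+\min\left\{J^{-\gamma},\ \Big(\frac{\log^2n}{n}\Big)^{\frac{2\gamma}{4\gamma+1}}\right\}\right].$$

*Here $c$ may also depend on $\Delta$, and $C$ on $\bar s$. Neither depends on $n$ or $J$.*

Note that $2\gamma/(4\gamma+1)>\gamma/(1+\gamma)$ exactly when $\gamma<1/2$. Given $s_0\ge d/2$, part (ii) with $\bar s=s_0$ and $J=n^{d/(s_0+d)}$ therefore attains the optimal rate at $s_0$ and at every $s<d/2$, with no logarithmic loss.

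Conversely, let $d/2<s_1<s_2$. A decision that is rate-optimal at $s_2$ has $J\le Cn^{d/(s_2+d)}$. By part (i), it misses the optimal rate at $s_1$ by a power of $n$. Above $d/2$, a bias can be large enough to dominate (4) and still too small for any test to detect.

## 5 Conclusion

This paper determines the order of the minimax regret for power losses and for treatment choice when the bounds are Hölder regression functions. At a fixed positive interval length, optimal decisions require much less bias, and tolerate much more noise, than optimal estimates of the bounds.

Several questions remain. The results give rates rather than exact constants, and the decisions constructed here are not tuned for practical sample sizes. Adaptation to smoothness is treated only for squared loss. Intersection bounds, which are maxima or minima of several regression functions, lie outside the model.

## 6 Appendix

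### 6.1 Appendix A: Estimators for the Boundary Functions

In this subsection, $X$ satisfies Assumption 1(i), $Y\in[-1,1]$, and $\mu\equiv\mathbf E[Y|X=\cdot\,]\in\mathcal H(s,M)$. The point $x$ is fixed. There are $m\ge0$ observations, whose covariates are collected in $\mathbf X$.

**Lemma A1:** *There are statistics $Z_1,Z_2,\dots$, bounded in absolute value by a constant $B\ge1$, and functions $h_1\le h_2\le\cdots\le1$ of $\mathbf X$, with the following properties.*

(i) *Given $\mathbf X$, the $Z_j$ are independent and $|\mathbf E[Z_j|\mathbf X]-\mu(x)|\le Ch_j^s$.*

(ii) *$P\{h_j>t\}\le C\exp(-cmt^d)$ whenever $mt^d\ge Cj$.*

(iii) *$\mathbf Eh_j^s\le C\,(j/(m+1))^\gamma$.*

**Proof:** Let $Q$ be the dimension of the space of polynomials of degree less than $s$. No nonzero polynomial vanishes on $(1/2,1)^d$, so this set contains $Q$ points at which interpolation from that space is uniquely solvable. By continuity, there are disjoint cubes $A_1,\dots,A_Q\subset(1/2,1)^d$ and a constant $B\geq 1$ with the following property. For any choice of one node in each cube, and any values in $[-1,1]$, the interpolating polynomial is unique and is bounded by $B$ on $[0,1]^d$.

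After reflecting coordinates, we may assume that $x\in[0,1/2]^d$. The cubes $x+2^{-i}A_q$, for $i\ge1$ and $q\le Q$, are then disjoint subsets of $[0,1]^d$. At each scale $2^{-i}$, form as many disjoint groups as possible, each consisting of one observation from each of the $Q$ cubes, taken in order of their indices.

For each group, interpolate its outcomes and let $Z$ be the value of the polynomial at $x$. Interpolation is linear and reproduces $\pi_x$, so $|\mathbf E[Z|\mathbf X]-\mu(x)|\le BM2^{-is}$. List the groups from the finest scale to the coarsest, and let $h_j$ be the scale of the $j$-th group. Once the groups are exhausted, put $Z_j=0$ and $h_j=1$. This proves (i).

For $t<1$, choose $i\geq1$ with $t/2<2^{-i}\le t$. If $h_j>t$, some cube at this scale contains fewer than $j$ observations. Each count is binomial with mean at least $cmt^d$, so Chernoff's bound gives (ii). For $t\geq 1$, (ii) is trivial. Integrating (ii) and using $h_j\le1$ gives (iii). ■

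**Lemma A2:** *For $m\ge1$ there is an estimator $\tilde\mu\in[-1,1]$ such that, for all $t>0$,*
$$P\{|\tilde\mu-\mu(x)|>t\}\le C\exp(-cmt^{2+1/\gamma}).$$

**Proof:** We combine confidence intervals as in Devroye, Lerasle, Lugosi and Oliveira (2016). For $k=1,\dots,m$, let $t_k=(k/m)^{\gamma/(2\gamma+1)}$ and $j=\lceil k/t_k^2\rceil$. Note that $k\le k/t_k^2=mt_k^{1/\gamma}$.

Apply Lemma A1(ii) at $t=Ct_k^{1/s}$, and apply Hoeffding's inequality given $\mathbf X$. It follows that the closed interval $I_k$ of radius $Ct_k$ around the average of $Z_1,\dots,Z_j$ contains $\mu(x)$ with probability at least $1-Ce^{-k}$.

Let $\hat k\le m+1$ be the least index for which $[-1,1]\cap\bigcap_{i=\hat k}^mI_i$ is nonempty, and let $\tilde\mu$ be the mid-point of this set. With probability at least $1-Ce^{-k}$, all $I_i$ with $i\ge k$ contain $\mu(x)$. In that case $\tilde\mu\in I_k$, and so $|\tilde\mu-\mu(x)|\le Ct_k$. Since $k=mt_k^{2+1/\gamma}$, the claim follows for $Ct_1\le t\le Ct_m$. Outside this range it is trivial once the constants are adjusted. ■

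The next lemma is the main tool. It confines an estimator to a window of radius $w$, with the same order of bias as an unconfined average whose standard deviation is $w$.

**Lemma A3:** *For each $\mu_0\in[-1,1]$ and $w\in(0,1]$, there is a randomized estimator $T=T(\mu_0,w)$ such that $|T-\mu_0|\le w$ always, and*
$$|\mathbf ET-\mu(x)|\le C\big((m+1)w^2\big)^{-\gamma}\qquad\text{whenever }|\mu(x)-\mu_0|\le w/4.$$

**Proof:** Given the data, draw independent signs $S_j\in\{-1,1\}$ with means $(Z_j-\mu_0)/(B+1)$. Put
$$\omega=\frac{w}{4(B+1)},\qquad N_k=8^k\lceil32/\omega^2\rceil,\qquad t_k=(2+2^{-k})\omega,\qquad k\ge0.$$
Let $\bar S_k$ be the average of the first $N_k$ signs, and let $\nu=\min\{k:|\bar S_k|\le t_k\}$. Define $g_k$ as the average of $\bar S_0\,1\{\nu=k\}$ over all permutations of the first $N_k$ signs. Set
$$T=\mu_0+(B+1)\sum_{k\ge0}g_k .$$

We first bound $g_k$ for an arbitrary sequence of signs. Clearly $|g_0|\le3\omega$. For $k\ge1$, we have $g_k=0$ unless $|\bar S_k|\le t_k$, so assume this inequality. Under a uniform permutation of the first $N_k$ signs, $\bar S_0$ and $\bar S_{k-1}$ are means of samples drawn without replacement from a population with mean $\bar S_k$. The second moment of $\bar S_0$ is therefore at most $t_k^2+1/N_0\le10\omega^2$.

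The event $\nu=k$ requires $|\bar S_{k-1}-\bar S_k|>2^{-k}\omega$. Hoeffding's inequality remains valid without replacement (Hoeffding (1963), Section 6). Hence this event has probability at most
$$2\exp(-N_{k-1}4^{-k}\omega^2/2)\le2\exp(-2^{k+1}).$$
By the Cauchy-Schwarz inequality,
$$|g_k|\le5\omega\exp(-2^k),\qquad k\ge1. \tag{5}$$
It follows that $\sum_{k\geq0}|g_k|\le4\omega$, and so $|T-\mu_0|\le w$.

Now let $y=(\mu(x)-\mu_0)/(B+1)$, and suppose that $|y|\le\omega$. Let $\mathbf Q$ be the law of i.i.d. signs with mean $y$. Under $\mathbf Q$, the signs are exchangeable, and $\nu<\infty$ almost surely by the law of large numbers. Therefore
$$\sum_k\mathbf E_{\mathbf Q}\,g_k=\sum_k\mathbf E_{\mathbf Q}[\bar S_01\{\nu=k\}]=y .$$

Under the true law, given $\mathbf X$, the signs are independent with means $y_j$ satisfying $|y_j-y|\le Ch_j^s$. The Kullback-Leibler divergence of the law of the first $N_k$ signs from their law under $\mathbf Q$ is at most
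$$\sum_{j\le N_k}\frac{(y_j-y)^2}{1-y^2}\le CN_kh_{N_k}^{2s}.$$
Since $g_k$ depends only on these signs, Pinsker's inequality, (5) and Lemma A1(iii) give
$$|\mathbf ET-\mu(x)|\le C\sum_{k\ge0}\omega\exp(-2^k)\sqrt{N_k}\left(\frac{N_k}{m+1}\right)^{\gamma}\le C\big((m+1)w^2\big)^{-\gamma}.\quad■$$

### 6.2 Appendix B: Mathematical Proofs

We write $\varepsilon=\varepsilon_n$ and $\Lambda=D/\varepsilon\geq1$, and use the identities $n\varepsilon^{2+1/\gamma}=1$ and $(n\varepsilon^2)^{-\gamma}=\varepsilon$. When $x$ is fixed, we drop it from the notation and put $z=\hat a-a^*$ and $r=r_x(\hat a,P)$. Under (1), we may assume that $\mathbf E|z|^\alpha<\infty$, since otherwise $r=\infty$. Let $\eta=\min\{\lambda,1-\lambda\}/2$.

**Lemma A4:** *Let the loss be (1), and put $\beta=|\mathbf Ez|+\mathbf E(|z|-\Delta)_+$.*

(i) *$r\ge c(\beta^\alpha+\Delta^{\alpha-1}\beta)$, where $0^0=1$.*

(ii) *If $\alpha>1$ and $\Delta>0$, then $r\ge c\Delta^{\alpha-2}\,\mathbf E\min\{z^2,4\Delta^2\}$.*

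(iii) *If $\Delta>0$ and $|z|\le\eta\Delta$ almost surely, then*
$$r\le C\Delta^{\alpha-1}|\mathbf Ez|+C\,1\{\alpha>1\}\Delta^{\alpha-2}\mathbf Ez^2 .$$

**Proof:** If $\Delta=0$, then $r\ge c\mathbf E|z|^\alpha\ge c\beta^\alpha$. Otherwise, by homogeneity, we may take $\Delta=1$.

The loss is convex in $t$, and $L(a^*,\theta_L)=L(a^*,\theta_U)$. Hence
$$r=\max_{i\in\{L,U\}}\{b_i\mathbf Ez+\mathbf EG_i(z)\},\qquad G_i(z)\equiv L(a^*+z,\theta_i)-L(a^*,\theta_i)-b_iz,$$
where $b_U<0<b_L$ are the derivatives of $L(\cdot,\theta_i)$ at $a^*$. Each $G_i$ is convex and nonnegative. On $[-\eta,\eta]$, it vanishes if $\alpha=1$ and is at most $Cz^2$ if $\alpha>1$. This proves (iii).

Choosing $i$ according to the sign of $\mathbf Ez$ gives $r\ge c|\mathbf Ez|$. Averaging over $i$, with weights that cancel the linear terms, gives $r\ge c\mathbf EG(z)$, where $G=G_L+G_U$.

If $\alpha=1$, then $G(z)=(1+\kappa)\,\mathrm{dist}(z,[-\lambda,1-\lambda])\ge(|z|-1)_+$. This proves (i) for $\alpha=1$.

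If $\alpha>1$, then $G$ is convex, $G(0)=G'(0)=0<G''(0)$, and $G(z)/|z|^\alpha$ has positive limits at $\pm\infty$. Thus $G(z)\ge cz^2$ for $|z|\le1$, and $G(z)\ge c|z|^\alpha$ for $|z|\ge1$. This gives (ii) and $r\ge c\beta$, and the latter proves (i) when $\beta\le2$. When $\beta>2$, the inequality $\beta\le1+2\mathbf E(|z|-1)_+$ gives $\mathbf E(|z|-1)_+\ge\beta/4$. Jensen's inequality then yields $r\ge c\beta^\alpha$. ■

We next describe the distributions used in the lower bounds. Fix $\Delta\in[0,1/2]$. For $f:[0,1]^d\to[-1/2,1/2]$, let $P_f$ make $X$ uniform and, given $X=x$, let
$$(Y_L,Y_U)=\begin{cases}(-1,1)&\text{with probability }\Delta/2,\\ \pm(1,1)&\text{with probability }(1-\Delta/2\pm f(x))/2.\end{cases}$$
The bounds are $f\mp\Delta/2$, and the last two probabilities are at least $1/8$.

Let $\phi:\mathbf R^d\to[0,1]$ be smooth, supported in $(0,1)^d$, and equal to one on $[1/4,3/4]^d$. Divide $[0,1]^d$ into $K^d$ equal cubic cells, and let $\phi_j$ be $\phi$ rescaled to cell $j$. Call the image of $[1/4,3/4]^d$ the *core* of the cell. The cores have total volume $2^{-d}$.

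By Taylor's theorem and scaling, there is $c_0\in(0,1/4]$ such that $f=f_0+\delta\sum_j\sigma_j\phi_j$ gives $P_f\in\mathcal P_s(\Delta)$ whenever
$$|f_0|\le1/4,\qquad|\sigma_j|\le1,\qquad0<\delta\le c_0K^{-s}.$$

For constants $|f_0|\le1/4$ and $\delta\in(0,c_0]$, call $P_0,P_1\in\mathcal P_s(\Delta)$ an *$(f_0,\delta)$-pair at $x$* if their intervals at $x$ have mid-points $f_0$ and $f_0+\delta$, and the likelihood ratio $\mathcal L=dP_1^n/dP_0^n$ exists and satisfies
$$\mathbf E_0\mathcal L^3\le\exp(C_0n\delta^{2+1/\gamma}). \tag{6}$$
Subscripts $0$ and $1$ indicate quantities computed under the two members of the pair.

**Lemma A5:** *The constant $C_0$ can be chosen so that the following holds. Let $g(P,x)\ge0$ be measurable in $x$. Suppose that $g(P_0,x)+g(P_1,x)\ge1$ for every $x$ and every $(f_0,\delta)$-pair at $x$. Then, with suprema over $\mathcal P_s(\Delta)$,*
$$\sup_Pg(P,x)\ge1/2\ \text{ for every }x,\qquad\sup_P\int g(P,x)\,dP_X(x)\ge2^{-d-1}.$$

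**Proof:** Take $K=\lfloor(c_0/\delta)^{1/s}\rfloor$, so that $K^{-d}\le C\delta^{1/\gamma}$. Let $\sigma$ range over $\{0,1\}^{K^d}$. When $\sigma_j$ changes from $0$ to $1$, the likelihood ratio of one observation is $1+\rho$, where $\mathbf E_0\rho=0$ and $|\rho|\le4\delta\phi_j(X)\le1$. Hence
$$\mathbf E_0(1+\rho)^3\le1+4\mathbf E_0\rho^2\le1+64\delta^2K^{-d}.$$
For a suitable $C_0$, the two distributions thus form a pair at every $x$ in core $j$. The average of $g$ over $\sigma$ is therefore at least $1/2$ on each core, which proves the second claim. For the first, use a single bump, translated so that its core contains $x$. ■

Define $\zeta=\min\{z^2,4D^2\}$ under (1). Under (2), define $\zeta=D^2z^2$ and set $\alpha=1$. For $\Delta\le1/2$, both cases satisfy $\zeta\le\min\{z^2,4D^2\}$.

**Lemma A6:** *There is $c_1\in(0,c_0]$ such that the following holds. For any $v\ge\varepsilon$, let $\delta=c_1(nv^2)^{-\gamma}$. Then for any decision and any $(-\delta/2,\delta)$-pair at $x$,*
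$$\mathbf E_0\zeta_0>4v^2\qquad\text{or}\qquad r_0+r_1\ge c(\delta^\alpha+\Delta^{\alpha-1}\delta).$$

**Proof:** We have $\delta\le\varepsilon\le\min\{v,D\}$ and $n\delta^{2+1/\gamma}=c_1^{1/\gamma}\delta^2/v^2$. Since $\mathbf E_0\mathcal L^2\le\mathbf E_0\mathcal L^3$, (6) gives $\mathbf E_0(\mathcal L-1)^2\le(c_2\delta/v)^2$. The constant $c_2$ can be made as small as needed by reducing $c_1$. By the Cauchy-Schwarz inequality, every statistic $T$ with $\mathbf E_0T^2\le4v^2$ satisfies
$$|\mathbf E_1T-\mathbf E_0T|\le2c_2\delta. \tag{7}$$
Assume that $\mathbf E_0\zeta_0\le4v^2$.

Under (1), we have $z_1=z_0-\delta$. Let $T$ be the projection of $z_0$ onto $[-\Delta-\delta,\Delta+\delta]$. Then $T^2\le\zeta_0$, and $|z_0-T|\le(|z_i|-\Delta)_+$ for $i=0,1$. It follows that $|\mathbf E_0T|\le\beta_0$ and $|\mathbf E_1T-\delta|\le\beta_1$. If $c_2\le1/4$, then (7) gives $\beta_0+\beta_1\ge\delta/2$, and Lemma A4(i) completes this case.

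Under (2), we have $u_1=l_0/\kappa=(\Delta+\delta)/2\le D$. With $q=(\Delta-\delta)_+/(\Delta+\delta)$,
$$a_1^*-a_0^*=\frac1{1+\kappa q}-\frac q{q+\kappa}\ge\frac{\kappa(1-q)}{(1+\kappa)^2}\ge\frac{\kappa}{(1+\kappa)^2}\cdot\frac{\delta}{\Delta+\delta}.$$
By (3), and by (7) with $T=Dz_0$,
$$r_1+\frac{r_0}\kappa\ge u_1\big[(a_1^*-a_0^*)-(\mathbf E_1\hat a-\mathbf E_0\hat a)\big]\ge\frac{\kappa\delta}{2(1+\kappa)^2}-2c_2\delta.$$
The right side is at least $c\delta$ when $c_2$ is small. ■

**Proof of Theorem 1:** By Lemma A5, it suffices to bound $r_0+r_1$ from below for suitable pairs.

First take $v=D$ in Lemma A6. The first alternative is then impossible. This gives the bound $c(nD^2)^{-\gamma}$ under (1) with $\alpha=1$ and under (2). It also gives the bound $c\varepsilon^\alpha$ for every loss when $\Delta\le\varepsilon$. Two cases remain, both with $D=\Delta>\varepsilon$.

*Loss (1) with $\alpha>1$.* Take $v=\varepsilon\Lambda^{1/(2+2\gamma)}$, so that
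$$\Delta^{\alpha-2}v^2=\Delta^{\alpha-1}(nv^2)^{-\gamma}=\psi_n(\Delta). \tag{8}$$
In view of Lemma A4(ii), either alternative in Lemma A6 gives $r_0+r_1\ge c\psi_n(\Delta)$.

*The logarithmic term under loss (2).* Consider a $(-\Delta/2,\delta)$-pair, and put
$$\delta=c_3\left(\frac{\log(e\Lambda)}n\right)^{\gamma/(2\gamma+1)},\qquad\rho=\frac\delta\Delta .$$
Since $\log(e\Lambda)\le\min\{n,\Lambda\}$, we have $\delta\le c_3$ and $\rho\le c_3\Lambda^{-1/2}$. For small $c_3\le c_0$, (6) therefore gives $\mathbf E_0\mathcal L^3\le(e\Lambda)^{1/2}\le1/\rho$. By Hölder's inequality and $0\le\hat a\le1$,
$$\mathbf E_1\hat a\le\rho^{-1/3}(\mathbf E_0\hat a)^{2/3}. \tag{9}$$

The upper end point is $0$ under $P_0$ and $\delta$ under $P_1$. By (3),
$$r_0=\kappa\Delta\,\mathbf E_0\hat a,\qquad r_1\ge\delta(a_1^*-\mathbf E_1\hat a),\qquad a_1^*\ge\rho/(1+\kappa).$$
If $\mathbf E_1\hat a\le a_1^*/2$, then $r_1\ge c\delta\rho$. Otherwise, (9) gives $\mathbf E_0\hat a\ge c\rho^2$, so that $r_0\ge c\Delta\rho^2$. In both cases $r_0+r_1\ge c\delta^2/\Delta$, which has the order of the second term of $\psi_n(\Delta)$. ■

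**Proof of Theorem 2:** Fix $x$. Apply Lemma A2 to the first $\lceil n/2\rceil$ observations to obtain $\tilde\theta_L$ and $\tilde\theta_U$. Put
$$\tilde D=\max\{\tilde\theta_U-\tilde\theta_L,\varepsilon\},\qquad\xi=\max\{|\tilde\theta_L-\theta_L|,|\tilde\theta_U-\theta_U|\}.$$
Then $|\tilde D-D|\le2\xi$, and
$$P\{\xi>t\varepsilon\}\le C\exp(-ct^{2+1/\gamma})\qquad\text{for all }t>0. \tag{10}$$
Let $\mathbf E'$ and $r'$ denote expectation and regret conditional on these observations. A supremum of expectations is at most the expectation of the supremum, so $r\le\mathbf Er'$.

*Loss (1).* Let $v(D)=D$ if $\alpha=1$, and $v(D)=\varepsilon(D/\varepsilon)^{1/(2+2\gamma)}$ if $\alpha>1$. The outcome $(1-\lambda)Y_L+\lambda Y_U$ has regression function $a^*\in\mathcal H(s,M)$. Apply Lemma A3 to this outcome on the remaining observations, and set
$$\hat a=T\big((1-\lambda)\tilde\theta_L+\lambda\tilde\theta_U,\ w\big),\qquad w=\eta\,v(\tilde D)/4.$$
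We always have $|z|\le\xi+w$, and hence $r'\le C(D+\xi)^\alpha$. By (10), this settles the case $\Delta\le\varepsilon$.

Let $\Delta>\varepsilon$, $v=v(\Delta)$ and $\mathcal G=\{\xi\le\eta v/32\}$. On $\mathcal G$ we have $|\tilde D-\Delta|\le\Delta/2$, and so $\eta v/8\le w\le\eta v/2$. Consequently $\xi\le w/4$ and $|z|\le\eta v\le\eta\Delta$. Lemmas A3 and A4(iii), together with (8), give
$$r'\le C\Delta^{\alpha-1}(nv^2)^{-\gamma}+C\,1\{\alpha>1\}\Delta^{\alpha-2}v^2\le C\psi_n(\Delta)\qquad\text{on }\mathcal G.$$
By the Cauchy-Schwarz inequality and (10), the complement contributes at most $C\Delta^\alpha P(\mathcal G^c)^{1/2}$. Since $v/\varepsilon$ is a positive power of $\Lambda$, (10) shows that $P(\mathcal G^c)$ decreases faster than any power of $\Lambda$. The ratio $\psi_n(\Delta)/\Delta^\alpha$ is a fixed power of $\Lambda$. This contribution is therefore also at most $C\psi_n(\Delta)$.

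*Loss (2): the decision.* For a constant $C_1\ge2$ to be chosen, put
$$\tau(D)=C_1\varepsilon\,\big(\log(eD/\varepsilon)\big)^{\gamma/(2\gamma+1)},\qquad w=\tfrac12\min\{\tilde\theta_U,-\tilde\theta_L\}.$$
If $2w\le\tau(\tilde D)$, set $\hat a=1\{\tilde\theta_U+\tilde\theta_L\ge0\}$.

Suppose instead that $2w>\tau(\tilde D)$, so that $\varepsilon\le w\le\tilde D/4$. From the remaining $n'=\lfloor n/2\rfloor$ observations, form disjoint blocks of sizes $m_k=\lfloor n'/(2k^2)\rfloor$, $k\ge1$. Then $m_k+1\ge n/(4k^2)$. On block $k$, using fresh random numbers, compute
$$U_k=T(\tilde\theta_U,w)\ \text{ from }Y_U,\qquad V_k=\kappa\,T(-\tilde\theta_L,w)\ \text{ from }-Y_L.$$
With $F=\frac32(\tilde\theta_U-\kappa\tilde\theta_L)$, we have $U_k\ge w$, $V_k\ge\kappa w$ and $(U_k+V_k)/F\in[1/3,1]$. Define
$$\check a=\sum_{k\ge1}\frac{U_k}F\prod_{j<k}\left(1-\frac{U_j+V_j}F\right).$$
This is a convex combination of the ratios $U_k/(U_k+V_k)$. Hence $w/F\le\check a\le1-\kappa w/F$.

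The blocks are independent, so $\mathbf E'\check a$ is given by the same formula with $u_k=\mathbf E'U_k$ and $l_k=\mathbf E'V_k$ in place of $U_k$ and $V_k$. It is thus a convex combination of the ratios $u_k/(u_k+l_k)$, in which the $k$-th weight is at most $(2/3)^{k-1}$. If $\xi\le w/4$, then $\theta_L<0<\theta_U$, and Lemma A3 gives
$$\left|\frac{u_k}{u_k+l_k}-a^*\right|\le\frac{|u_k-u|+|l_k-l|}{u_k+l_k}\le\frac{Ck^{2\gamma}(nw^2)^{-\gamma}}F.$$
Summing over $k$, we find a constant $C_2$, not depending on $C_1$, such that
$$|\mathbf E'\check a-a^*|\le b/F\quad\text{if }\xi\le w/4,\qquad\text{where }b\equiv C_2(nw^2)^{-\gamma}. \tag{11}$$

We have $b/w=C_2(\varepsilon/w)^{2\gamma+1}$ and $w>C_1\varepsilon/2$. A large $C_1$ therefore ensures $b\le\min\{1,\kappa\}w$. Set
$$\hat a=\begin{cases}\check a+b/F&\text{if }\tilde\theta_U+\tilde\theta_L\ge0,\\ \check a-b/F&\text{otherwise.}\end{cases}$$
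This decision always lies in $[0,1]$.

*Loss (2): the regret.* If $\theta_L>\xi$, then $\hat a=1$ and the loss is zero. If $\theta_U<-\xi$, then $\hat a=0$ and the loss is zero. Otherwise, every $t$ in the identified interval has $|t|\le\Delta+\xi$. Thus $r'\le C(\Delta+\xi)$ always, which settles the case $\Delta\le\varepsilon$.

Let $\Delta>\varepsilon$, $\tau=\tau(\Delta)$ and $\mathcal G=\{\xi\le\min\{\Delta/4,\tau/16\}\}$. For large $C_1$, (10) gives $P(\mathcal G^c)\le C\Lambda^{-4}$. By the Cauchy-Schwarz inequality, $\mathcal G^c$ contributes at most $C\Delta\Lambda^{-2}=C\varepsilon^2/\Delta\le C\psi_n(\Delta)$.

On $\mathcal G$, the ratios $\tilde D/\Delta$ and $\tau(\tilde D)/\tau$ lie in $[1/2,2]$. Suppose that $\tilde\theta_U+\tilde\theta_L\ge0$, so that $2w=-\tilde\theta_L$. The opposite case is the same with the roles of $u$ and $l$ exchanged.

If $2w\le\tau(\tilde D)$, then $\hat a=1$ and $l\le C\tau$. By (3),
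$$r'=\frac{l^2}{u+l}\le\frac{C\tau^2}\Delta\le C\psi_n(\Delta).$$

If $2w>\tau(\tilde D)$, then $w>\tau/4\ge4\xi$. By (11), $0\le\mathbf E'\hat a-a^*\le2b/F$. Moreover, $l\le Cw$ and $F\ge c\Delta$. By (3),
$$r'\le\frac{Cw(nw^2)^{-\gamma}}\Delta\le C\max\left\{\frac{\varepsilon^2}\Delta,\ (n\Delta^2)^{-\gamma}\right\}\le C\psi_n(\Delta).$$
The middle inequality holds because $w^{1-2\gamma}$ is monotone and $\varepsilon\le w\le\Delta$. ■

**Proof of Theorem 3:** Apply Lemma A6 with $2^{d/2}v$ in place of $v$. Since $\Delta>0$ is fixed and $\zeta\le z^2$, the function
$$g(P,x)=\frac{r_x(\hat a,P)}{c\,(nv^2)^{-\gamma}}+\frac{\mathbf E(\hat a(x)-a^*(x))^2}{2^{d+2}v^2}$$
satisfies the hypothesis of Lemma A5 for a suitable $c$. The supremum of its integral is therefore at least $2^{-d-1}$. By assumption, the second term integrates to at most $2^{-d-2}$, and the claim follows. ■

**Proof of Theorem 4:** (i) We may assume that $J<\infty$. Theorem 1 gives the second term. The first follows from the definition of $J$ when $J>1$, and is dominated by the second when $J=1$. It remains to obtain the third.

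Let $H=K^d$ and $\delta=c_0H^{-\gamma}$. For $\sigma\in\{-1,1\}^H$, let $P_\sigma$ be $P_f$ with $f=\delta\sum_j\sigma_j\phi_j$. Let $\mathcal L_\sigma$ be its likelihood ratio with respect to $P^\circ$ for the whole sample. For one observation, this ratio is $1+f(X)(Y_L+Y_U)/(2-\Delta)$. Hence
$$\mathbf E^\circ[\mathcal L_\sigma\mathcal L_{\sigma'}]=\Big(1+b\sum_j\sigma_j\sigma_j'\Big)^n,\qquad b=\frac{\delta^2\int\phi^2}{H(1-\Delta/2)}\le\frac{2\delta^2}H .$$
Suppose that $H\ge n^{2/(4\gamma+1)}$, so that $nb\sqrt H\le1$.

Let $G_j$ be the average of $\sigma_j\mathcal L_\sigma$ over $\sigma$, and let $S$ be a sum of $H$ independent fair signs. By symmetry in $j$ and the sub-Gaussian tails of $S/\sqrt H$,
$$\mathbf E^\circ G_j^2=\frac{\mathbf E\big[S\{(1+bS)^n-1\}\big]}H\le\frac{nb}H\,\mathbf E\big[S^2e^{nb|S|}\big]\le\frac{Cn\delta^2}H .$$

For $x$ in core $j$, (4) gives $r_x(\hat a,P_\sigma)\ge\Delta(\delta-\sigma_j\mathbf E_\sigma\hat a(x))$. It also gives $\mathbf E^\circ\hat a(x)^2\le r_x(\hat a,P^\circ)$. The average of $r_x(\hat a,P_\sigma)$ over $\sigma$ is therefore at least
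$$\Delta\big(\delta-\mathbf E^\circ[\hat a(x)G_j]\big)\ge\Delta\delta\Big(1-C\sqrt{n\,r_x(\hat a,P^\circ)/H}\Big).$$
Integrating over the cores and using Jensen's inequality,
$$\max_\sigma R(\hat a,P_\sigma)\ge\Delta\delta\big(2^{-d}-C\sqrt{J/H}\big).$$
Choose the least $K$ with $H\ge\max\{C'J,\,n^{2/(4\gamma+1)}\}$, where $C'$ is a large constant. This gives the third term.

(ii) We may assume that $n$ exceeds a constant depending on $(\bar s,d,\underline p)$, since otherwise $\hat a=0$ suffices. Let $Y=(Y_L+Y_U)/2$, whose regression function is $a^*$. Norms and inner products of functions are those of $L_2([0,1]^d)$.

*Estimators at each resolution.* Consider partitions into $H=2^{id}$ equal cubic cells, for $i\geq0$ and $H\le n/\log^4n$. Let $\bar H$ be the largest such $H$. Place in each cell rescaled copies of the cubes $A_q$ of Lemma A1, constructed for $\bar s$. Each copy has probability at least $c_4/H$.

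Given a subsample of size $m\ge cn/\log^2n$, take the first $N=\lfloor c_4m/(2H)\rfloor$ observations in each copy. In each cell, form $N$ groups, interpolate $Y$ within each group, and average the $N$ polynomials. Call the resulting function $\hat f_H$.

If any copy in any subsample used below has fewer than $N$ observations, set $\hat a=0$. Since $m/H\ge c\log^2n$, Chernoff's bound shows that this has probability $O(1/n)$. All the decisions involved are bounded. At a cost of $O(1/n)$ in regret, we may therefore analyze the version in which each subsample is extended by fresh draws until there is no shortage.

In this version, the groups in a cell are i.i.d. and different cells are independent. Thus $f_H\equiv\mathbf E\hat f_H$ does not depend on $m$. As in Lemma A1, for every $s\le\bar s$,
$$\sup_x|f_H(x)-a^*(x)|\le CH^{-\gamma},\qquad\sup_x\mathrm{Var}\,\hat f_H(x)\le B^2/N\le CH/m. \tag{12}$$
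The covariance operator of $\hat f_H$ is block diagonal, with $H$ blocks of trace at most $C/m$. Its operator norm is therefore at most $C/m$, and its trace is at most $CH/m$.

*Selection.* For $H>1$, put $H'=2^{-d}H$, $g_H=f_H-f_{H'}$ and $q_H=\|g_H\|^2$. Using four disjoint subsamples, form two independent copies of $\hat f_H-\hat f_{H'}$. Let $\Gamma$ be their common covariance operator. Their inner product has mean $q_H$ and variance
$$2\langle g_H,\Gamma g_H\rangle+\mathrm{tr}\,\Gamma^2\le C(q_H/m+H/m^2).$$
By Chebyshev's inequality, with probability at least $3/4$ the inner product is within
$$q_H/2+C_3\sqrt H/m \tag{13}$$
of $q_H$. Here $C_3$ depends only on $(\bar s,d,\underline p)$.

Let $\hat q_H$ be a median of $\lceil24\log n\rceil$ independent repetitions. The first half of the data supplies all the required subsamples, with $m$ of order $n/\log^2n$. By Hoeffding's inequality and a union bound, there is an event $\mathcal G$ of probability $1-O(1/n)$ on which $|\hat q_H-q_H|$ is bounded by (13) for every $H$.

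Put $\tau_H^2=(H/n)^2+2C_3\sqrt H/m$. Let $H_0$ be the largest resolution not exceeding $\min\{J,\bar H\}$. Let $\hat H$ be the largest $H>H_0$ with $\hat q_H>\tau_H^2$, or $H_0$ if there is none. The decision is $\hat f_{\hat H}$, computed from the whole second half of the data.

*Regret.* By (4), (12) and boundedness, the integrated regret conditional on the first half is at most $C(\hat H/n+\|f_{\hat H}-a^*\|)$. On $\mathcal G$, the inequality $\hat q_H>\tau_H^2$ implies $q_H>\tau_H^2/3$, and its failure implies $q_H\le3\tau_H^2$. Also, $q_H\le CH^{-2\gamma}$ by (12).

Hence, on $\mathcal G$, either $\hat H=H_0\le J$ or $\hat H/n\le\tau_{\hat H}\le C\hat H^{-\gamma}$. It follows that
$$\hat H/n\le J/n+Cn^{-\gamma/(1+\gamma)}.$$
For the bias, note that $\bar H^{-\gamma}\le Cn^{-\gamma/(1+\gamma)}$. Telescoping from $\hat H$ to $\bar H$ and summing geometric series gives
$$\|f_{\hat H}-a^*\|\le C\bar H^{-\gamma}+C\sum_{H>\hat H}\min\{\tau_H,H^{-\gamma}\}\le C\big(n^{-\gamma/(1+\gamma)}+m^{-2\gamma/(4\gamma+1)}\big).$$
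By (12), the same norm is also at most $CH_0^{-\gamma}\le C(J^{-\gamma}+n^{-\gamma/(1+\gamma)})$. Take the smaller of these two bounds. The complement of $\mathcal G$ contributes $O(1/n)$, and the result follows. ■
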